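# Gradual Release of Random Counting Queries Is Asymptotically Lossless Exactly over Subexponential Universes

Claude

*Autonomous unpublished manuscript*

## Abstract

Koufogiannis, Han and Pappas showed that the privacy level of the Laplace mechanism can be relaxed repeatedly at no cost in accuracy, and conjectured the same for every query. We locate the boundary of this conjecture for typical linear queries under pure differential privacy. Consider $d$ uniformly random $\pm1$ counting queries over a universe of size $N$, where $d\to\infty$ and $N/d\to\infty$. Accuracy is worst-case mean-squared error over databases of unrestricted size.

If $\ln N=o(d)$, one explicit process is within a factor $1+o(1)$ of the best single release, simultaneously at all levels $\epsilon\in(0,1]$. If $(\ln N)/d$ has a positive limit, however small, every gradual release loses a constant factor at some level. Both statements hold with probability tending to one.

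The process adds Brownian noise to the answers and a slowly changing set of fictitious records to the data. It also allows queries to be refined separately, at a privacy cost that depends only on the final precisions. For $k$-way marginals over many binary attributes, its loss factor tends to one as $k$ grows.

## 1 Introduction

A privacy budget is often revised after the first answers have been published. An analyst may gain trust, or a buyer may pay for more precision. The curator must then improve the answers, while the old and new responses together respect the new budget.

Composition solves this problem at a price. Rerunning a mechanism with doubling budgets can spend four times the budget of a single release [2]. Koufogiannis, Han and Pappas [1] removed this overhead for the identity query under the $\ell_1$-norm, by coupling the Laplace mechanisms of all levels through a lazy Markov process. They conjectured that every query can be released gradually without loss, which would permit a market for private data without friction.

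Linear queries are the natural test of the conjecture. For $d$ random counting queries over a universe of size $N\gg d$, the optimal mean-squared error per query has order $d\min\{d,\ln(N/d)\}/\epsilon^2$ [8]. The Laplace process gives order $d^2/\epsilon^2$ when applied to the answers, and $N/\epsilon^2$ when applied to the data. Both can be far from optimal.

Can a gradual release of such queries match the best single release at every level? We show that the answer depends on the size of the universe, and we find the threshold.

### 1.1 Our Results

A database is a histogram $u\in\mathbb Z_{\ge0}^N$ of any size, and a *workload* is a matrix $A\in\mathbb R^{d\times N}$. A *sign workload* has entries $\pm1$, so each row counts the records that satisfy a predicate minus those that do not. The error of a response $Y$ is

$$\operatorname{err}(Y)=\sup_u \tfrac1d\,\mathbb E\|Y-Au\|_2^2 .$$

Let $\mathrm{OPT}_A(\epsilon)$ be the infimum of this error over all $\epsilon$-differentially private mechanisms. A *gradual release* is a family of jointly distributed responses $(Y_\epsilon)_{0<\epsilon\le1}$ in which every finite subfamily is private at its largest level. We define

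$$\operatorname{price}(A)=\inf_{(Y_\epsilon)}\ \sup_{0<\epsilon\le1}\ \frac{\operatorname{err}(Y_\epsilon)}{\mathrm{OPT}_A(\epsilon)} .$$

A lossless release has price one.

**Theorem 1 (Threshold for Gradual Release).** *Let $A$ be uniform in $\{\pm1\}^{d\times N}$, with $d\to\infty$ and $N/d\to\infty$.*

1. *If $\ln N=o(d)$, then $\operatorname{price}(A)\to1$ in probability.*
2. *If $(\ln N)/d\to\alpha_0\in(0,\infty]$, then $\operatorname{price}(A)\ge1+\delta$ with probability tending to one, where $\delta>0$ depends only on $\alpha_0$.*

By passing to subsequences, the price tends to one in probability if and only if $\ln N=o(d)$. Neither the gradual release nor its competitor is assumed to add data-independent noise. The proof of the second part uses compactness and gives no numerical value for $\delta$.

The first part rests on a construction that works for every workload and has one parameter per query. A *bundle* is a vector $\tau\in[0,\infty)^d$ that requests query $j$ with variance about $1/\tau_j$. Queries with $\tau_j=0$ are not answered. Put

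$$|\tau|=\sum_j\tau_j,\qquad \mu_i(\tau)=\Big(\sum_j\tau_jA_{ji}^2\Big)^{1/2}.$$

**Theorem 2 (Gradual Release as a Random Field).** *Let $A$ be any workload, let $0<\kappa\le N/2$, and put $T=2+\sqrt{2\ln(N/\kappa)}$. There are jointly distributed unbiased responses $Y(\tau)$, one for each bundle, with the following properties.*

- ***Privacy:*** *If $\tau$ is the coordinatewise maximum of $\tau^1,\dots,\tau^m$, then $(Y(\tau^1),\dots,Y(\tau^m))$ is $T\max_i\mu_i(\tau)$-differentially private.*
- ***Accuracy:*** *We have $\sum_{j:\tau_j>0}\big(\tau_j\operatorname{Var}Y_j(\tau)-1\big)\le2\kappa$. For a sign workload, $\operatorname{Var}Y_j(\tau)=1/\tau_j+2\kappa/|\tau|$.*

Above the threshold, the obstruction is bounded noise. In the limit, a coordinate of any near-optimal noise has compact support. A lossless release would split this coordinate into arbitrarily many independent increments of equal variance, which a bounded variable does not allow.

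We give two applications. The first is an asymptotically frictionless market for balanced bundles of random queries. The second concerns a deterministic workload: for fixed $k\ge3$ and a growing number of attributes, we bound the price of $k$-way marginals by an explicit constant that tends to one with $k$.

### 1.2 Previous Work

Lossless couplings are known for Laplace noise [1], its Euclidean analogue [3], Gaussian noise (the journal version of [1], and [4]), and randomized response [5]. Andersson et al. [6] treat independent additive noises ordered by convolution, including factorization mechanisms. Wang et al. [7] use characteristic functions to construct further couplings, and to rule out additive ones for the discrete Gaussian and staircase mechanisms. These works start from a given family of mechanisms. Theorem 1 compares all gradual releases with all single releases. The question is analogous to successive refinement in source coding [14].

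Hardt and Talwar [8] determined $\mathrm{OPT}_A$ for random workloads up to constant factors. That precision cannot detect the cost of gradual release, so we prove the sharper single-release estimates that we need.

Our construction combines the Brownian mechanism with two borrowed ideas. One is the lazy process of [1], which we run at a much lower jump rate. The other is Zou's principle [9] that sparse Laplace perturbation of a histogram turns a curvature bound into pure privacy. Lemma 6 is a compound Poisson version of that principle, with essentially Zou's proof. Our addition is a perturbation that is consistent across all levels and bundles.

Likelihood envelopes, a variant of which appears in Proposition 9, were used for query release by Fitzsimons [10]. Lemma 5 follows known arguments for random polytopes [11, 12].

## 2 Background Information

### 2.1 Differential Privacy

Two measures are *within a factor* $e^\epsilon$ if each is at most $e^\epsilon$ times the other. A mechanism is *$\epsilon$-differentially private*, or $\epsilon$-private, if its output laws on $u$ and $u'$ are within a factor $e^\epsilon$ whenever $\|u-u'\|_1=1$. Post-processing preserves this property.

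We write $a_1,\dots,a_N$ for the columns of $A$, and we put

$$K=\operatorname{conv}\{\pm a_1,\dots,\pm a_N\},\qquad L=\ln(N/d).$$

The gauge of $K$ is $\|\cdot\|_K$. We also use the convex function

$$I(y)=\tfrac{1+y}2\ln(1+y)+\tfrac{1-y}2\ln(1-y),\qquad |y|\le1 .$$

It satisfies $I'=\operatorname{artanh}$, $I(\pm1)=\ln2$, and $y^2/2\le I(y)\le(1+y^2)y^2/2$. The maximum of $sy-I(y)$ is $\ln\cosh s$, attained at $y=\tanh s$.

### 2.2 Reduction to Lipschitz Privacy

The next two lemmas turn an arbitrary mechanism into additive noise with a Lipschitz log-density. The first is the classical averaging argument for invariant decision problems.

**Lemma 3.** *Let $\epsilon_1<\dots<\epsilon_m$, and suppose that $(Y_1,\dots,Y_l)$ is $\epsilon_l$-private for each $l$. Suppose that $\sup_u\mathbb E\,w(Y_l-Au)\le b_l<\infty$ for a positive definite quadratic form $w$. Then there are random vectors $V_1,\dots,V_m$ with $\mathbb E\,w(V_l)\le b_l$ such that, for all $i$ and $l$, the laws of $(V_1,\dots,V_l)$ and $(V_1+a_i,\dots,V_l+a_i)$ are within a factor $e^{\epsilon_l}$.*

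*Proof.* Let $\nu_u$ be the law of $(Y_l-Au)_{l\le m}$ on input $u$. On the first $l$ components, $\nu_u$ is within a factor $e^{\epsilon_l}$ of the translate of $\nu_{u+e_i}$ by $(a_i,\dots,a_i)$.

Average over $u\in\{0,\dots,n\}^N$. The averages of $\nu_u$ and $\nu_{u+e_i}$ differ by at most $1/(n+1)$ in total variation, and they are tight by the moment bounds. Take a subsequential weak limit. The inequalities pass to the limit when tested on nonnegative bounded continuous functions. The moment bounds pass to the limit by lower semicontinuity. ∎

**Lemma 4.** *Let $A$ be a sign workload. Let $V,D$ be random vectors such that the laws of $(V,D)$ and $(V+a_i,D)$ are within a factor $e^\epsilon$ for all $i$. Let $X=V+Z$, where $Z\sim\mathcal N(0,\operatorname{diag}(s_j^2))$ is independent of $(V,D)$. Then the conditional density $p$ of $X$ given $D$ satisfies*

$$|\langle a_i,\nabla\ln p\rangle|\le\epsilon':=\epsilon+\tfrac12\sum_js_j^{-2}\qquad\text{for all } i.$$

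*Consequently, for every bounded vector field $F(x,D)$ that is uniformly Lipschitz in $x$,*

$$\mathbb E\operatorname{div}_xF(X,D)\le\epsilon'\,\mathbb E\|F(X,D)\|_K. \tag{1}$$

*Proof.* Almost surely, the conditional law $\nu$ of $V$ is within a factor $e^\epsilon$ of its translate by $a=\pm a_i$. Let $\varphi$ be the density of $Z$, and let $B$ be Bernoulli with mean $\theta$. Then

$$p(x+\theta a)\ge\int\mathbb E_B\big[e^{-\epsilon B}\varphi(x-v+(\theta-B)a)\big]\,\nu(dv)\ge e^{-\epsilon'\theta}p(x).$$

The second step is Jensen's inequality: $\ln\varphi$ is quadratic, and $\theta-B$ has mean zero and variance at most $\theta$. Letting $\theta\downarrow0$ gives the gradient bound. Integration by parts gives $\mathbb E\operatorname{div}_xF=-\mathbb E\langle F,\nabla\ln p\rangle$, and (1) follows. ∎

### 2.3 Geometry of Random Workloads

We use the net theorem [13] in the following form. Draw $N\ge\max\{d+1,8/\beta\}$ independent points from a distribution on $\mathbb R^d$. The probability that they miss some half-space of measure greater than $\beta$ is at most $2\,(2eN/(d+1))^{d+1}2^{-\beta N/2}$.

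**Lemma 5.** *For each $\gamma\in(0,1)$ there is $C_\gamma$ such that, if $N\ge C_\gamma d$, a uniform sign workload satisfies*

$$K\supseteq K_\gamma:=\Big\{y:\ \|y\|_\infty\le1-\gamma,\ \ \sum_jI(y_j)\le(1-\gamma)L\Big\}$$

*with probability at least $1-e^{-d}$.*

*Proof.* Fix $y\in K_\gamma$ and $\theta\ne0$. Let $P_y$ be the product law on $\{\pm1\}^d$ with mean $y$, and let $W=\langle a-y,\theta\rangle$ for $a\sim P_y$. Since $|a_j-y_j|\le2$ and $\operatorname{Var}a_j\ge\gamma$, we have $\mathbb EW^4\le(4/\gamma)(\mathbb EW^2)^2$. As $W$ is centered, the Cauchy–Schwarz and Hölder inequalities give

$$P_y(W\ge0)\ge\frac{(\mathbb E|W|)^2}{4\,\mathbb EW^2}\ge\frac{(\mathbb EW^2)^2}{4\,\mathbb EW^4}\ge\frac\gamma{16}.$$

The log-density of $P_y$ relative to the uniform law is $\Lambda=\sum_j\ln(1+y_ja_j)$. Under $P_y$, its mean is $\sum_jI(y_j)$ and its variance is

$$\sum_j(1-y_j^2)\operatorname{artanh}^2y_j\le\|y\|_2^2\le2L .$$

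For large $L$, Chebyshev's inequality gives $P_y(\Lambda>(1-\gamma/2)L)<\gamma/32$. Hence the half-space $\{W\ge0\}$ has uniform measure greater than $\beta=(\gamma/32)e^{-(1-\gamma/2)L}$.

We have $\beta N=(\gamma/32)\,d\,e^{\gamma L/2}$, whereas the logarithm of the prefactor in the net theorem is $O(dL)$. For large $L$, every such half-space therefore contains a column, with probability at least $1-e^{-d}$. In that case no point of $K_\gamma$ can be separated from $K$. ∎

## 3 Gradual Release of Counting Queries

### 3.1 A Private Random Field

Put $q=\kappa/N$. For each record type $i$, draw an independent Poisson process of points $(s,z)\in(0,\infty)\times\mathbb R$ with intensity $q\,e^{-s|z|}\,ds\,dz$. A point represents a fictitious record of signed weight $z$ that expires at level $s$. Let $\xi_i(m)$ be the total weight of the points with $s>m$. For $m>0$ this sum converges absolutely almost surely, and

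$$\mathbb E\,\xi_i(m)=0,\qquad\operatorname{Var}\xi_i(m)=\int_m^\infty\frac{4q}{s^3}\,ds=\frac{2q}{m^2}.$$

For $q=1$, this is the lazy Laplace process of [1]. With independent standard Brownian motions $B_j$, define

$$Y_j(\tau)=\sum_{i:A_{ji}\ne0}A_{ji}\big(u_i+\xi_i(\mu_i(\tau))\big)+B_j(1/\tau_j)\qquad(\tau_j>0). \tag{2}$$

Gaussian noise alone has unbounded privacy loss. The next lemma shows that rare Laplace jumps bound it.

**Lemma 6 (after Zou [9]).** *Let $f(w)=\exp(c_0+c_1w-m^2w^2/2)$ with $m>0$. Let $C$ be the sum of a Poisson number, with mean $q\in(0,1/2]$, of independent jumps with density $me^{-2m|z|}$. Then*

$$\Big|\frac{d}{dw}\ln\mathbb Ef(w+C)\Big|\le m\big(2+\sqrt{2\ln(1/q)}\big).$$

*Proof.* Rescale so that $m=1$, and let $\ell(z)=e^{-2|z|}$. Then $\mathbb Ef(w+C)=e^{-q}(f+g)(w)$, where

$$g=\sum_{k\ge1}\frac{q^k}{k!}\,f*\ell^{*k}.$$

Since $g$ is the convolution of $\ell$ with a nonnegative function, $|g'|\le2g$.

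Fix $w$ and put $t=|f'(w)|/f(w)-2$. If $t\le0$, we are done. Otherwise, integrate over the half-line on which $f$ initially increases:

$$g(w)\ge qf(w)\int_0^\infty e^{tz-z^2/2}\,dz\ge qf(w)e^{t^2/2}.$$

Therefore

$$\frac{|f'+g'|}{f+g}\le2+\frac{t}{1+qe^{t^2/2}}.$$

Let $t_0=\sqrt{2\ln(1/q)}\ge1$. If $t\le t_0$, the last fraction is at most $t_0$. If $t>t_0$, it is at most $te^{-t^2/2}/q\le t_0$, because $te^{-t^2/2}$ decreases on $[1,\infty)$. ∎

*Proof of Theorem 2.* We check three properties of (2).

1. *A single bundle is private.* Fix $i$ and let $m=\mu_i(\tau)$. If $m=0$, the response does not depend on $u_i$. Otherwise, the weights of the points with $m<s\le2m$ have intensity
$$q\int_m^{2m}e^{-s|z|}\,ds\ge q\,me^{-2m|z|}.$$
By thinning, $\xi_i(m)$ is the sum of the variable $C$ of Lemma 6 and an independent remainder. Condition on this remainder and on the other processes $\xi_{i'}$. The density of $Y(\tau)$ at a given output is then $\mathbb Ef(u_i+C)$, where $f$ is a Gaussian likelihood with $(\ln f)''=-m^2$. By Lemma 6, it changes by a factor of at most $e^{Tm}$ when $u_i$ changes by one. Averaging removes the conditioning.

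2. *Smaller bundles are post-processings.* Suppose that $\tau^l\le\tau$ coordinatewise. The differences $Y_j(\tau^l)-Y_j(\tau)$ involve only points of type $i$ with $s\le\mu_i(\tau)$, and increments of $B_j$ after time $1/\tau_j$. Taken together, they are independent of $Y(\tau)$ and do not involve $u$. Thus all the responses $Y(\tau^l)$ can be jointly simulated from $Y(\tau)$.

3. *The responses are accurate.* The noise is centered, and
$$\operatorname{Var}Y_j(\tau)=\frac1{\tau_j}+2q\sum_{i:A_{ji}\ne0}\frac{A_{ji}^2}{\mu_i(\tau)^2}.$$
Multiply the second term by $\tau_j$ and sum over $j$. Each type contributes at most $2q$, so the total is at most $2\kappa$. For a sign workload, $\mu_i(\tau)^2=|\tau|$ for every $i$. ∎

For a sign workload the field is easy to sample. Suppose that $\sqrt{|\tau|}$ stays in $[m_0,m_1]$. Points with $s\le m_0$ are never used. Points with $s>2m_1$ can be discarded, which preserves the privacy proof and lowers the variance. The remaining records have uniformly random types, and their expected number is $2\kappa\ln(2m_1/m_0)$.

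### 3.2 Subexponential Case

We now compare the field with the best single release.

**Theorem 7.** *For each $\eta\in(0,1)$ there is $C$ such that, if $N\ge Cd$, a uniform sign workload has the following property with probability at least $1-e^{-d}$. Let $\tau\neq0$ satisfy $|\tau|\ge CL\max_j\tau_j$. If $Y$ is $\epsilon$-private with $\epsilon\le1$, and*

$$\sup_u\sum_j\tau_j^2\,\mathbb E\big(Y_j-(Au)_j\big)^2\le|\tau|,$$

*then $\epsilon\ge(1-\eta)\sqrt{2L|\tau|}$.*

The accuracy hypothesis holds, in particular, if each query $j$ has mean-squared error at most $1/\tau_j$.

*Proof.* Take a small $\gamma<1/2$ and assume that $K\supseteq K_\gamma$. Then $K$ contains every $y$ with $\|y\|_\infty\le\gamma$ and $\|y\|_2\le\rho$, where $\rho^2=2L(1-\gamma)/(1+\gamma)$. Hence

$$\|y\|_K\le\|y\|_2/\rho+\|y\|_\infty/\gamma .$$

This bound survives deletion of the rows with $\tau_j=0$, so we delete them.

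Put $\mu=\sqrt{|\tau|}$. It suffices to treat $\mu\le1$. Indeed, if $\mu>1$, the hypotheses also hold for $\tau/|\tau|$, and the conclusion for that bundle contradicts $\epsilon\le1$ when $C$ is large.

Apply Lemma 3, and then Lemma 4 with $s_j^2=\gamma/\tau_j$. We obtain $X$ with

$$\sum_j\tau_j^2\,\mathbb EX_j^2\le(1+\gamma)\mu^2,\qquad\epsilon'\le\epsilon+\frac\mu{2\gamma}.$$

Let $F_j(x)$ be $\tau_j$ times the value of $x_j$ clipped at $\pm(\gamma\tau_j)^{-1/2}$. Markov's inequality gives

$$\mathbb E\operatorname{div}F\ge\sum_j\tau_j\big(1-\gamma\tau_j\mathbb EX_j^2\big)\ge(1-2\gamma)\mu^2 .$$

Moreover, $\mathbb E\|F\|_2\le\mu\sqrt{1+\gamma}$ and $\|F\|_\infty\le\mu/\sqrt{\gamma CL}$. Inequality (1) now yields

$$(1-2\gamma)\mu\le\Big(\epsilon+\frac\mu{2\gamma}\Big)\Big(\frac{\sqrt{1+\gamma}}\rho+\frac1{\gamma^{3/2}\sqrt{CL}}\Big).$$

Choose $\gamma$ small and then $C$ large. Since $L\ge\ln C$, the claim follows. ∎

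*Proof of Theorem 1, part 1.* Apply Theorem 2 with $\kappa=d/L$, so that $T^2=(2+o(1))L$. At level $\epsilon$, release the bundle $\tau_j=\epsilon^2/(T^2d)$. This is a gradual release, and

$$\operatorname{err}(Y_\epsilon)=\frac{T^2(d+2\kappa)}{\epsilon^2}=(2+o(1))\frac{dL}{\epsilon^2}.$$

Since $L=o(d)$, Theorem 7 applies to bundles with equal coordinates. Taking $\tau_j=1/\operatorname{err}(Y)$ shows that, with probability tending to one, $\mathrm{OPT}_A(\epsilon)\ge2(1-\eta)^2dL/\epsilon^2$ for all $\epsilon\le1$. As $\eta$ is arbitrary, the price tends to one. ∎

The same upper bound on the error holds for every workload with entries in $[-1,1]$. In this regime, gradual release therefore also attains the single-release minimax error over such workloads, including its leading constant.

### 3.3 Exponential Case

Throughout this subsection, $\alpha=\min\{\alpha_0,1\}$, so that $\min\{L/d,1\}\to\alpha>0$.

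#### 3.3.1 A Single-Dimensional Problem

A *test function* is a $C^1$ function with values in $[-1,1]$ and bounded gradient. For $c\ge0$ and a law $P$ on $\mathbb R$, put

$$\Phi_c(P)=\sup_f\ \mathbb E_P\big[f'(X)-cI(f(X))\big],$$

where $f$ ranges over test functions. We record its elementary properties.

- It is convex and translation invariant in $P$, and lower semicontinuous in $(c,P)$.
- It is positive, as a small multiple of $\tanh$ shows.
- It is infinite if $P$ has an atom, and at most $\int|p'|$ if $P$ has a smooth density $p$.
- Replacing $X$ by $tX$ and $c$ by $c/t$ divides it by $t$.

Call $(c,P)$ *feasible* if $\Phi_c(P)+c\alpha\le1$. Let $v$ be the infimum of $\mathbb E_PX^2$ over feasible pairs. A wide Gaussian is feasible with $c=0$. Since $c\le1/\alpha$, tightness and lower semicontinuity show that the infimum is attained. A feasible law has no atoms, so $0<v<\infty$.

The next lemma states that an optimal noise is bounded, and that no further information about it can be revealed within the same constraint.

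**Lemma 8.** *Let $X,D$ be real random variables with $\mathbb EX^2\le v$, and let $c\ge0$. Suppose that every test function $f$ on $\mathbb R^2$ satisfies*

$$\mathbb E\big[\partial_xf(X,D)-cI(f(X,D))\big]\le1-c\alpha. \tag{3}$$

*Then $X$ is independent of $D$, and it has an even, log-concave density with compact support.*

*Proof.* **Step 1: a multiplier.** Let $\psi(w)=\inf\{\Phi_c(P):\mathbb E_PX^2\le w\}$ for $w>0$. This function is finite and convex, and Gaussians show that it tends to zero at infinity.

If $\psi(v)<1-c\alpha$, rescaling would give a feasible pair with second moment below $v$. Together with (3), this shows that $\psi(v)=1-c\alpha$ and that the law of $X$ attains this value. In particular, $\psi(v)>0$. Hence $\psi$ has a subgradient $-b<0$ at $v$, and

$$\Phi_c(P)+b\,\mathbb E_PX^2\ge1-c\alpha+bv\qquad\text{for every }P. \tag{4}$$

**Step 2: an extremal test function.** For $a\ge0$, solve

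$$F'=a-bx^2+cI(F),\qquad F(0)=0,$$

for $x\ge0$, as long as $|F|<1$. Let $\mathcal A$ be the set of $a>0$ for which $F'$ vanishes before $F$ reaches $1$.

At such a zero, $F''=-2bx<0$, so $\mathcal A$ is open. For $a=0$, the derivative $F'$ is negative at small $x>0$, so $\mathcal A$ contains all small $a>0$. The bound $F'\ge a-bx^2$ excludes all large $a$.

Take $a=\sup\mathcal A$, which is not in $\mathcal A$. Then $F$ increases strictly. Since $F'\le a-bx^2+c\ln2$, it reaches $1$ at a finite point $R$. Its slope there is $a-bR^2+c\ln2\ge0$. If this slope were positive, solutions with nearby parameters would also increase all the way to $1$, contradicting the choice of $a$. The slope is therefore zero.

Extend $F$ by $1$ beyond $R$, and then to an odd function. It is a test function, and

$$F'-cI(F)+bx^2=a+b\,(x^2-R^2)_+\qquad\text{on }\mathbb R. \tag{5}$$

**Step 3: a matching density.** Let $p_*$ be the probability density on $(-R,R)$ with $p_*'=-cI'(F)p_*$. It is even and log-concave, because $I'(F)$ is odd and increasing. For any test function $f$, convexity gives $I(f)\ge I(F)+I'(F)(f-F)$. Thus

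$$\int\big(f'-cI(f)\big)p_*\le\int\big(F'-cI(F)\big)p_*+\big[(f-F)p_*\big]_{-R}^{R}.$$

The boundary term is nonpositive, since $F(\pm R)=\pm1$. By (5), $\Phi_c(p_*)+b\int x^2p_*\le a$. Then (4) gives $a\ge1-c\alpha+bv$.

**Step 4: equality.** Insert $F$ into (3) and use (5):

$$a+b\,\mathbb E(X^2-R^2)_+\le1-c\alpha+b\,\mathbb EX^2\le a .$$

Hence $|X|\le R$ almost surely, and $F$ attains equality in (3).

Let $g$ be smooth and compactly supported in $(-R,R)$, and let $h$ be a test function. Then $F(x)+\theta g(x)h(D)$ is a test function for small $|\theta|$. Differentiating at $\theta=0$ gives

$$\mathbb E\big[\big(g'(X)-cI'(F(X))g(X)\big)h(D)\big]=0 .$$

The signed measure $\mathbb E[h(D);X\in dx]$ therefore solves the equation defining $p_*$, in the sense of distributions on $(-R,R)$. So it is a multiple of $p_*$ there. Since $X$ has no atoms, it equals $\mathbb E[h(D)]\,p_*(x)\,dx$. This proves both claims. ∎

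#### 3.3.2 Single Release

We use two facts on log-concavity. Marginals of log-concave functions are log-concave (Prékopa [15]). If a log-concave law gives mass $\theta>1/2$ to a symmetric convex set $E$, then it gives mass at most $\theta\big(\frac{1-\theta}\theta\big)^{(t+1)/2}$ to the complement of $tE$, for all $t\ge1$ (Borell [16]).

**Proposition 9.** *Under the assumptions of Theorem 1, part 2, fix $\eta>0$. With probability tending to one, $\mathrm{OPT}_A(\epsilon)\le(v+\eta)d^2/\epsilon^2$ for all $\epsilon>0$.*

*Proof.* Take a feasible pair that attains $v$. By Lemma 8 with constant $D$, its law has an even, compactly supported, log-concave density $p_*$. If $\alpha=1$, we may take $c=0$, because $\Phi_0\le\Phi_c+c\ln2$.

Fix $\gamma>0$, and let $p$ be the convolution of $p_*$ with $\mathcal N(0,\gamma)$. Then $p$ is smooth, even and log-concave, its variance is $v+\gamma$, and $(c,p)$ is feasible. Its score $s=-p'/p$ satisfies $0\le s'\le1/\gamma$. Let $X$ have density $f=p^{\otimes d}$, and put

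$$S_j=s(X_j),\qquad h=\mathbb E_X\max_i|\langle a_i,S\rangle| .$$

**Step 1: $h\le(1+o(1))d$ with high probability.** If $c=0$, test with $\tanh(ts)$ and let $t\to\infty$. This gives $\mathbb E|S_1|\le1$, so $h\le d$.

If $c>0$, testing with $\tanh(s/c)$ gives $c\,\mathbb E\ln\cosh(S_1/c)\le1-c\alpha$. Define

$$W=\max_i|\langle a_i,S\rangle|/c-\ln(2N)-\sum_j\ln\cosh(S_j/c).$$

For every $S$ we have $\mathbb E_Ae^W\le1$. By the Markov and Jensen inequalities, $\mathbb E_XW\le\ln d$ with probability at least $1-1/d$ over $A$. Since $\alpha<1$ in this case, $\ln(2N)=(\alpha+o(1))d$, and the bound on $h$ follows.

**Step 2: a private density.** Put $\lambda=(1+\gamma)d$ and

$$f_r(x)=\max_{y\in rK}f(x+y),\qquad g(x)=\int_0^\infty\lambda e^{-\lambda r}f_r(x)\,dr .$$

We have $f_{r+|t|}(x+ta_i)\ge f_r(x)$, and therefore

$$g(x+ta_i)\ge e^{-\lambda|t|}g(x). \tag{6}$$

The function $(x,r)\mapsto f_r(x)$ is log-concave, being a partial supremum of a log-concave function. By Prékopa's theorem, $g$ and $M(r)=\int f_r$ are log-concave. We have $M(0)=1$, and dominated convergence gives $M'(0+)=\int\max_i|\langle a_i,\nabla f\rangle|=h$. Thus $M(r)\le e^{hr}$ and $1\le\int g<\infty$.

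**Step 3: its second moment.** Let $r_0=d^{-1/2}$. The values $r>r_0$ contribute at most $\lambda e^{-(\lambda-h)r_0}/(\lambda-h)=o(1)$ to $\int g$. For $r\le r_0$, the inclusion $K\subseteq[-1,1]^d$ gives

$$f_r(x)\le\prod_jp\big((|x_j|-r_0)_+\big).$$

The right side is $(1+2p(0)r_0)^d=e^{O(\sqrt d)}$ times a product probability density. Its factors are uniformly sub-Gaussian, and their variances tend to $v+\gamma$. By a Chernoff bound, the right side has integral $e^{O(\sqrt d)-\Omega(d)}$ over the set $\|x\|_2^2>(v+2\gamma)d$.

So a vector $V$ with density proportional to $g$ satisfies $\|V\|_2^2\le(v+2\gamma)d$ with probability $1-o(1)$. Borell's inequality then gives $\mathbb E\|V\|_2^2\le(v+2\gamma+o(1))d$.

By (6), the response $Au+(\lambda/\epsilon)V$ is $\epsilon$-private. Its error is at most $(1+\gamma)^2(v+2\gamma+o(1))d^2/\epsilon^2$. Choose $\gamma$ small. ∎

#### 3.3.3 Multiple Releases

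*Proof of Theorem 1, part 2.* Suppose that no $\delta>0$ works. The events of Lemma 5 and Proposition 9 have probability tending to one. We can therefore select a deterministic sequence of workloads, with $d\to\infty$ and $\min\{L/d,1\}\to\alpha$, such that:

- for each $\gamma>0$, eventually $K\supseteq K_\gamma$;
- some gradual release has $\operatorname{err}(Y_\epsilon)\le(v+o(1))d^2/\epsilon^2$, uniformly in $\epsilon\le1$.

**Step 1: a limiting process.** Let $\mathcal D$ be the set of dyadic rationals in $[1,2]$, and put $\epsilon_r=r^{-1/2}$. Apply Lemma 3 to the levels $\epsilon_r$ with $2^dr\in\mathbb Z$, obtaining noise vectors $V^r$. With a single independent $Z\sim\mathcal N(0,d^{3/2}\mathrm{Id})$, put $X^r=(V^r+Z)/d$. Set $X^r=0$ for the remaining $r\in\mathcal D$.

Let $P_d$ be the empirical law of the $d$ coordinate paths $(X_j^r)_{r\in\mathcal D}$. It is a random probability measure on $\mathbb R^{\mathcal D}$. The second-moment bounds make the mean measures tight. Along a subsequence, $P_d$ therefore converges in distribution to a random probability measure $P$. Writing $x^r$ for the coordinates of $\mathbb R^{\mathcal D}$, lower semicontinuity gives

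$$\mathbb E\Big[\int(x^r)^2\,dP\Big]\le vr. \tag{7}$$

**Step 2: the privacy constraint in the limit.** Fix $r<r'$ in $\mathcal D$, and a smooth, compactly supported $f$ on $\mathbb R^2$ with $\sup|f|<1$. Define the bounded continuous functionals

$$U(P)=\int\partial_xf(x^r,x^{r'}-x^r)\,dP,\qquad W(P)=\int I\big(f(x^r,x^{r'}-x^r)\big)\,dP .$$

Let $\chi\ge0$ be smooth and compactly supported in $\{(U,W):U>\epsilon_r,\ W<\alpha\}$. Write $\chi_d=\chi(U(P_d),W(P_d))$.

Apply Lemma 4 with $V=V^r$ and $D=V^{r'}-V^r$. Here $\epsilon'=\epsilon_r+o(1)$. Use the vector field

$$F_j=\chi_d\,f(X_j^r,\,X_j^{r'}-X_j^r).$$

Whenever $\chi_d\ne0$, the vector of values of $f$ lies in $K_\gamma$, for a fixed small $\gamma$ and all large $d$. Hence $\|F\|_K\le\chi_d$.

Each partial derivative of $\chi_d$ in $X^r_j$, with $D$ held fixed, is $O(1/d)$. The divergence of $F$ with respect to $V^r+Z$ is therefore $\chi_dU(P_d)+O(1/d)$. Inequality (1) gives

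$$\mathbb E\big[\chi_d\,(U(P_d)-\epsilon_r)\big]\le o(1).$$

Pass to the limit. Since $\chi$ is arbitrary, almost surely

$$W(P)<\alpha\ \Longrightarrow\ U(P)\le\epsilon_r. \tag{8}$$

This holds simultaneously for all pairs $r<r'$ and for a countable $C^1$-dense family of functions $f$. By cutoff and bounded convergence, it holds for all test functions.

**Step 3: independent increments.** Fix a realization of $P$ that satisfies (8). As functions of $f$, the functional $U$ is linear and $W$ is convex. Also, $f=0$ gives $W<\alpha$. Lagrange duality yields $c\ge0$ such that

$$U-cW\le\epsilon_r-c\alpha\qquad\text{for all test functions}.$$

After rescaling, the pair $(\epsilon_rx^r,\ x^{r'}-x^r)$ satisfies (3) under $P$, with multiplier $c/\epsilon_r$.

In particular, the law of $\epsilon_rx^r$ belongs to a feasible pair. Thus $\int(x^r)^2dP\ge vr$ for every $r<2$ in $\mathcal D$. By (7), equality holds almost surely for all these $r$. Fix a realization for which it does.

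Lemma 8 now applies. Under $P$, every $x^r$ with $r<2$ is symmetric and bounded, has variance $vr$, and is independent of $x^{r'}-x^r$ for each $r'>r$.

**Step 4: contradiction.** Let $w(r)<\infty$ be the diameter of the support of $x^r$. For $r<r'<2$, the increment $x^{r'}-x^r$ has variance $v(r'-r)$. Its support therefore has diameter at least $2\sqrt{v(r'-r)}$. Diameters add for independent summands, so

$$w(r')\ge w(r)+2\sqrt{v(r'-r)} .$$

Divide $[1,3/2]$ into $2^k$ equal steps. Summing gives $w(3/2)\ge\sqrt{2^{k+1}v}$ for every $k$, which is impossible. ∎

## 4 Applications

### 4.1 Trading Answers to Many Queries

A buyer in a data market may want different queries at different precisions, and may return to improve only some of them. Call a bundle *$M$-balanced* if $\max_j\tau_j\le M|\tau|/d$. The coordinatewise maximum of $M$-balanced bundles is again $M$-balanced.

**Corollary 10.** *Fix $M$, and assume the setting of Theorem 1, part 1. With probability tending to one, the field (2) with $\kappa=d/L$ has the following properties, uniformly over $M$-balanced bundles.*

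1. *Each bundle $\tau$ is answered with variances $(1+o(1))/\tau_j$.*
2. *Any finite collection of bundles with maximum $\tau$ is $(1+o(1))\sqrt{2L|\tau|}$-private.*
3. *Any single release of level $\epsilon\le1$ with mean-squared errors at most $1/\tau_j$ has $\epsilon\ge(1-o(1))\sqrt{2L|\tau|}$.*

*Proof.* The first two claims follow from Theorem 2, because $2\kappa\tau_j/|\tau|\le2M/L$. The third follows from Theorem 7, because $L=o(d)$. ∎

Buying such a bundle in installments thus costs asymptotically no more than buying it at once. Buyers who pool their answers learn no more than one buyer of the maximal bundle.

The privacy guarantee also covers finitely many adaptive requests with rational precisions, provided that their maximum always satisfies $T\sqrt{|\tau|}\le\epsilon$. To see this, fix the buyer's coins and partition any event by the sequence of requests. Each of the countably many parts is an event about the responses to one fixed sequence, so Theorem 2 applies to it. The variance guarantee is only for bundles chosen independently of the noise.

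### 4.2 Marginal Tables

Let the records lie in $\{\pm1\}^n$. The workload of $k$-way marginals contains, for each set $J$ of $k$ attributes, the counts of all $2^k$ patterns on $J$. Put

$$\beta_k=\inf_{0<r\le1}(1+r^{-k})I(r).$$

This expression, and the second-moment method behind it, are familiar from the $p$-spin model [17].

**Theorem 11.** *Fix $k\ge3$. As $n\to\infty$, the price of the $k$-way marginals is at most $2\ln2/\beta_k+o(1)$. Moreover, $2\ln2/\beta_k\to1$ as $k\to\infty$.*

Numerically, the bound is about $1.31$, $1.12$ and $1.05$ for $k=3,4,5$.

*Proof.* Let $d=\binom nk$. By Parseval's identity, the squared error of the table on $J$ is $2^{-k}$ times the total squared error of the parities of the subsets of $J$.

**Step 1: a gradual release.** Apply Theorem 2, with $\kappa=1$, to all parities of degree at most $k$. Use precision $\tau_0$ in degree $k$ and precision $\sqrt n\,\tau_0$ in lower degrees. Then $|\tau|=(1+o(1))d\tau_0$ and $T^2=(2\ln2+o(1))n$. At level $\epsilon$, each table has mean-squared error $2^{-k}(2\ln2+o(1))nd/\epsilon^2$.

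It now suffices to prove that the parities of degree exactly $k$ require error at least $(\beta_k-o(1))nd/\epsilon^2$, uniformly in $\epsilon\le1$. Let $A$ be this sign workload, and take an $\epsilon$-private mechanism for it with error $\sigma^2$.

**Step 2: transport to a Gaussian.** Fix $\gamma>0$. Apply Lemmas 3 and 4 with $s_j^2=s^2=\gamma nd/\epsilon^2$. The score $S=-\nabla\ln p(X)=\mathbb E[Z\mid X]/s^2$ satisfies

$$|\langle a_i,S\rangle|\le(1+o(1))\epsilon,\qquad\mathbb E\|S\|_2^2\le d/s^2 .$$

Given $X_1,\dots,X_{j-1}$, let $g_j$ be the increasing map that takes the conditional law of $X_j$ to $\mathcal N(0,1)$. The variables $G_j=g_j(X_j)$ form a standard Gaussian vector $G$.

Condition on $X_1,\dots,X_{j-1}$. Integration by parts, justified by truncating $g_j$, gives $\mathbb E[G_jS_j]=\mathbb Eg_j'\ge\exp(\mathbb E\ln g_j')$. The exponent is the entropy of $\mathcal N(0,1)$ minus the entropy of the conditional law. Gaussians maximize entropy at a given variance, so this lower bound is at least the reciprocal of the conditional standard deviation. Averaging and Jensen's inequality give

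$$\mathbb E\langle G,S\rangle\ge d/\sqrt{\sigma^2+s^2}. \tag{9}$$

**Step 3: approximating $G$ by columns.** Fix $0<\beta<\beta_k$ and $b\in(\beta/\beta_k,1)$, and put $t=\sqrt{\beta n}$. Let $\omega$ be the density of $\mathcal N(t,1-b)$ relative to $\mathcal N(0,1)$. Let $\zeta$ be uniform among the vectors $\pm a_i/\sqrt d$, and define

$$m(G)=\mathbb E_\zeta\big[\zeta\,\omega(\langle\zeta,G\rangle)\big].$$

Since $\omega$ is nonnegative with Gaussian mean one,

$$\mathbb E\langle m(G),S\rangle\le(1+o(1))\epsilon/\sqrt d. \tag{10}$$

Let $\rho=\langle\zeta,\zeta'\rangle$ for two independent copies. It is symmetric, and $\mathbb E\rho^2=1/d$. For standard Gaussians $H,H'$ with correlation $\rho$, a Gaussian integral gives

$$\mathbb E\,\omega(H)\omega(H')=\Psi(\rho):=\frac{\exp\big(t^2\rho/(1+b\rho)\big)}{\sqrt{1-b^2\rho^2}} .$$

We have $\mathbb E\langle m(G),G\rangle=t$ and $\Psi'(0)=t^2$. Expanding the square and applying Taylor's theorem to the odd part of $\Psi$ gives

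$$\mathbb E\Big\|m(G)-\frac tdG\Big\|_2^2=\mathbb E[\rho\Psi(\rho)]-\frac{t^2}d\le O(n^3)\,\mathbb E\Big[\rho^4\exp\frac{t^2|\rho|}{1+b|\rho|}\Big]. \tag{11}$$

Up to sign, $\rho$ is the average of the degree-$k$ parities of a uniform point of $\{\pm1\}^n$. Let $R$ be the average coordinate of that point. Comparing sampling with and without replacement gives $|\rho|\le|R|^k+k^2/n$. The exponent in (11) is therefore at most $\theta nI(R)+O(1)$, where $\theta=\beta/(b\beta_k)<1$.

Chernoff's bound gives $\mathbb P(nI(R)\ge x)\le2e^{-x}$. So the exponential in (11) is bounded in $L^{1+\eta}$ for some $\eta>0$. Hypercontractivity [18] gives $\|\rho\|_{L^l}\le(l-1)^{k/2}/\sqrt d$ for $l\ge2$. By Hölder's inequality, (11) is $O(n^3/d^2)$. This is $o(t^2/d)$ because $k\ge3$.

**Step 4: conclusion.** Combining (9)–(11) with the Cauchy–Schwarz inequality gives

$$\frac t{\sqrt{\sigma^2+s^2}}\le(1+o(1))\frac\epsilon{\sqrt d}+o(t/s)=(1+o(1))\frac\epsilon{\sqrt d}.$$

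Thus $\sigma^2\ge(\beta-\gamma-o(1))nd/\epsilon^2$. Let $\beta\uparrow\beta_k$ and $\gamma\downarrow0$.

Finally, taking $r=1$ shows that $\beta_k\le2\ln2$. For any $r_0\in(0,1)$, splitting the infimum at $r_0$ gives $\beta_k\ge\min\{r_0^{2-k}/2,\ 2I(r_0)\}$. Hence $\beta_k\to2\ln2$. ∎

## 5 Open Problems

Theorem 1 gives a positive loss at every exponential growth rate of the universe, but does not compute it. We would like to know the limiting price as a function of $\alpha_0$, and a process that attains it. The regime in which $N$ is proportional to $d$ also remains open.

Our lower bounds use databases of unrestricted size. Better single releases exist for small databases, and the threshold may be different there. Finally, we do not know whether the price of $k$-way marginals tends to one for each fixed $k\ge3$.
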